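# VARIABLE PREFERENCES WITHOUT THE DOMINATION HYPOTHESIS: SEPARABILITY, BIORTHOGONAL SYSTEMS, AND A CRITICAL HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set-valued Ekeland principles of Bao, Mordukhovich and Soubeyran assume that decreasing sequences have lower bounds that are already minimal in a value of the mapping. We study when this minimality can be dropped, for monotone structures of closed convex cones in a Banach space $Z$, with minimality in the conclusion understood up to equivalence. It can be dropped for all pre-less structures if and only if $Z$ is separable, and for all post-less structures if and only if $Z$ has no uncountable biorthogonal system. Neither answer changes if we require one of three properties: antisymmetry, a common interior direction, or Lipschitz continuity. In reflexive spaces any two of them suffice. For structures on $\ell_p(\Gamma)$ whose cones contain the positive cone, where $1<p<\infty$ and $\Gamma$ is uncountable, a modulus of continuity $\rho$ suffices if and only if $\liminf_{r\downarrow0}\rho(r)/r^{1/p}=0$.

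*Mathematics Subject Classification.* 49J53, 90C29, 46B26.

*Key words and phrases.* Variational principles, variable ordering structures, minimal points, nonseparable Banach spaces.

## 1. Introduction and motivations

An Ekeland principle for a set-valued mapping $F\colon X\rightrightarrows Z$ has to select both a decision $\bar x$ and an outcome $\bar z\in F(\bar x)$. The distance perturbation controls only the decision. Accordingly, the parametric minimal point theorem of Bao, Mordukhovich and Soubeyran [2, Theorem 3.1] gives partial minimality, and full minimality requires an additional domination condition. In their principles for variable preferences [2, Theorems 4.2 and 4.5], as earlier in [1], this condition is built into the limiting monotonicity hypothesis: the lower bound of a decreasing sequence must be a minimal point of $F(\bar x)$. Thus the existence of minimal outcomes is assumed. We ask how far this assumption can be removed.

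For a fixed cone, the usual substitute is a strictly positive functional or a strictly monotone function; see Göpfert, Tammer and Zălinescu [5] and Qiu [10]. Without one, the product-space theorems of Hamel and Zălinescu [7] give minimality in the decision variable or for a modified order. The later principles for variable structures in [3] concern single-valued mappings, where the difficulty does not arise.

For monotone structures of closed convex cones in a Banach space $Z$, we obtain the following answers.

- The assumption can be removed for all pre-less structures exactly when $Z$ is separable, and for all post-less structures exactly when $Z$ has no uncountable biorthogonal system (Theorem 4.1). The counterexamples can be chosen antisymmetric, or solid, or Lipschitz. They also show that [2, Theorem 4.5], read literally, fails in every nonseparable Banach space.
- In a class of spaces containing all reflexive ones, any two of these three properties allow the assumption to be removed (Theorem 5.5).
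- If the cones contain the positive cone of a nonseparable space $\ell_p(\Gamma)$, $1<p<\infty$, then Hölder continuity with any exponent greater than $1/p$ suffices, and the exponent $1/p$ does not (Theorem 5.6).

The reduction of minimal point problems to the countability of well-ordered chains is a known device; see Gajek and Zagrodny [4]. The passage from nested subspaces to biorthogonal systems is close to results in [6, 11], and we claim no novelty for that step. Our contribution is to determine when variable preferences admit uncountable chains.

Section 2 fixes the setting, and Section 3 carries out the reduction. Section 4 identifies the admissible image spaces. Section 5 treats regular structures and the critical exponent, and Section 6 lists remaining questions.

## 2. Basic definitions and preliminaries

As in [2], a *quasimetric* on $X$ is a function $q\ge0$ that vanishes on the diagonal and satisfies the triangle inequality. We write $x_k\to x$ if $q(x_k,x)\to0$. The space is *complete* if every sequence with $\sup_{m\ge n}q(x_n,x_m)\to0$ converges, and *Hausdorff* if limits are unique. In the latter case $q(x,u)=0$ implies $x=u$.

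Throughout, $Z$ is a real Banach space.

**Definition 2.1** (monotone ordering structures)**.** Let $K\colon Z\rightrightarrows Z$ have closed convex cones as values, all containing a given direction $\xi\ne0$.

(i) $K$ is a *post-less structure* if the relation $v\preceq z\iff z-v\in K[z]$ satisfies
$$v\preceq z\Longrightarrow K[v]\subset K[z].$$

(ii) $K$ is a *pre-less structure* if the relation $v\preceq z\iff z-v\in K[v]$ satisfies
$$v\preceq z\Longrightarrow K[z]\subset K[v].$$

For cones, these are conditions (H1), (H2) and (H1), (H2′) of [2], respectively. Put $K(v,z):=K[z]$ in case (i) and $K(v,z):=K[v]$ in case (ii). In both cases
$$w\preceq v\preceq z\Longrightarrow K(w,v)+K(v,z)\subset K(w,z),\tag{2.1}$$
so $\preceq$ is a preorder. We write $v\prec z$ if $v\preceq z$ and $z\not\preceq v$.

Put $\Theta_K:=\bigcap_zK[z]$. A *modulus* is a nondecreasing function $\rho\colon(0,\infty)\to(0,\infty)$ with $\rho(0+)=0$. We call $K$:

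- *antisymmetric* if $\preceq$ is a partial order;
- *solid* if $\xi\in\operatorname{int}\Theta_K$;
- *$\rho$-continuous* if, for some $\ell>0$,
$$\operatorname{dist}(k,K[z'])\le\ell\,\rho(\|z-z'\|)\,\|k\|\quad\text{whenever }k\in K[z],\ z'\ne z;$$
- *Lipschitz* if it is $\rho$-continuous with $\rho(r)=r$.

The relation $\preceq$ of a $\rho$-continuous structure is closed in $Z\times Z$.

Given $F\colon X\rightrightarrows Z$, a convex cone $\Theta\subset Z$, and $(x_0,z_0)\in\operatorname{gph}F$, consider the following assumptions.

**(A1)** $F(X)\subset M+\Theta$ for some bounded set $M$.

**(A2)** $-\xi\notin\operatorname{cl}(\Theta+K[z_0])$ in the post-less case, and $-\xi\notin\operatorname{cl}\big(\Theta+\bigcup_zK[z]\big)$ in the pre-less case.

**(A3)** If $(x_k,z_k)\in\operatorname{gph}F$, $x_k\to\bar x$, and $z_{k+1}\preceq z_k$ for all $k$, then some $\bar z\in F(\bar x)$ satisfies $\bar z\preceq z_k$ for all $k$.

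These are the remaining hypotheses of [2, Theorems 4.2 and 4.5], except that (A3) does not require $\bar z$ to be minimal. For $\gamma>0$, define on $\operatorname{gph}F$
$$(u,v)\sqsubseteq(x,z)\iff z-v-\gamma q(x,u)\xi\in K(v,z).$$

**Definition 2.2** (Ekeland property)**.** The structure $K$ has the *Ekeland property* if, for every complete Hausdorff quasimetric space, all data satisfying (A1)–(A3), and every $\gamma>0$, there is $(\bar x,\bar z)\sqsubseteq(x_0,z_0)$ in $\operatorname{gph}F$ such that
$$(x,z)\sqsubseteq(\bar x,\bar z)\Longrightarrow x=\bar x\ \text{ and }\ \bar z\preceq z.\tag{2.2}$$

For antisymmetric structures these are exactly conclusions (4.1)–(4.2), or (4.17)–(4.18), of [2]. For preorders one cannot ask for more than (2.2), since $F(\bar x)$ may consist of two equivalent points.

Greek indices $\alpha,\beta,\delta$ range over the first uncountable ordinal $\omega_1$. We use four standard facts.

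**(O1)** A monotone $\omega_1$-sequence of real numbers is eventually constant.

**(O2)** Every $\omega_1$-sequence in $Z$ has a bounded subsequence of length $\omega_1$.

**(O3)** The union of an increasing $\omega_1$-sequence of closed subsets of $Z$ is closed.

**(O4)** If $(A_\alpha)$ is a monotone $\omega_1$-sequence of nonempty sets and $Y\subset Z$ is separable, then the restrictions of $\operatorname{dist}(\cdot,A_\alpha)$ to $Y$ eventually coincide.

The last fact follows by applying (O1) at the points of a countable dense subset of $Y$.

## 3. Long chains and minimal points

A *descending long chain* is a family $(z_\alpha)_{\alpha<\omega_1}$ with $z_\beta\prec z_\alpha$ for $\alpha<\beta$. *Ascending long chains* are defined symmetrically.

**Theorem 3.1** (reduction to long chains)**.** *Let $K$ be a structure of either type.*

(i) *If $K$ has no descending long chain, then it has the Ekeland property.*

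(ii) *Suppose that $K$ has a descending long chain and that some $\varphi\in Z^*$ with $\varphi(\xi)>0$ is nonnegative on every $K[z]$. Then the Ekeland property fails, already for a constant mapping with a bounded value.*

*Proof.* (i) Rescaling $q$, assume that $\gamma=1$. Since every cone contains $\xi$, the relation $(u,v)\sqsubseteq(x,z)$ implies $v\preceq z$. By (2.1) and the triangle inequality, $\sqsubseteq$ is a preorder.

We first show that every $\sqsubseteq$-decreasing sequence $(x_k,z_k)$ starting at $(x_0,z_0)$ has a lower bound. Put $t_m:=\sum_{k<m}q(x_k,x_{k+1})$. By (2.1),
$$z_0-z_m-t_m\xi\in K(z_m,z_0).$$
If $t_m\to\infty$, then dividing by $t_m$ and using (A1) contradicts (A2). Hence $(x_k)$ is Cauchy and converges to some $u$. Let $v\in F(u)$ be given by (A3). For $k<n$, (2.1) gives $z_k-v-q(x_k,x_n)\xi\in K(v,z_k)$, and therefore
$$z_k-v-\big(q(x_k,u)-q(x_n,u)\big)\xi\in K(v,z_k).$$
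Letting $n\to\infty$ yields $(u,v)\sqsubseteq(x_k,z_k)$.

Suppose that below every pair $(x,z)\sqsubseteq(x_0,z_0)$ there were a pair $(u,v)$ with $v\prec z$. Using this at successor ordinals and the preceding paragraph at countable limit ordinals, we would construct a descending long chain. Thus there is $(\bar x,\bar z)\sqsubseteq(x_0,z_0)$ such that $(x,z)\sqsubseteq(\bar x,\bar z)$ implies $\bar z\preceq z$. For such $(x,z)$, (2.1) gives
$$-q(\bar x,x)\xi=\big(\bar z-z-q(\bar x,x)\xi\big)+(z-\bar z)\in K[\bar z].$$
In the post-less case $K[\bar z]\subset K[z_0]$. So in both cases (A2) forces $q(\bar x,x)=0$, that is, $x=\bar x$.

(ii) By (O2), take a bounded descending long chain. On any $X$, put $F(x):=\{z_\alpha\mid\alpha<\omega_1\}$, and let $\Theta:=\{0\}$. Then (A1) and (A2) hold. So does (A3), because countable subsets of $\omega_1$ are bounded. But $(\bar x,z_{\alpha+1})\sqsubseteq(\bar x,z_\alpha)$, so no pair satisfies (2.2). $\square$

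**Remark 3.2** (reflection)**.** A mapping $K$ is a post-less structure if and only if $\widetilde K[z]:=K[-z]$ is a pre-less structure. Moreover, $v\preceq z$ for $K$ if and only if $-z\preceq-v$ for $\widetilde K$. Reflection preserves $\Theta_K$ and all the properties listed in Section 2.

We may therefore work with post-less structures only. Their *descending* long chains govern the post-less principle, and their *ascending* long chains govern the pre-less principle.

With any family $(z_\alpha)$ we associate the decreasing closed subspaces
$$E_\alpha:=\overline{\operatorname{span}}\{z_\beta-z_\alpha\mid\beta\ge\alpha\}.\tag{3.1}$$

## 4. Image spaces for the pre-less and post-less principles

Recall that a family $(u_i,g_i)$ in $Z\times Z^*$ is a *biorthogonal system* if $g_i(u_i)=1$ and $g_i(u_j)=0$ for $i\ne j$.

**Theorem 4.1** (exact range of the two principles)**.**

(i) *Every pre-less structure on $Z$ has the Ekeland property if and only if $Z$ is separable.*

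(ii) *Every post-less structure on $Z$ has the Ekeland property if and only if $Z$ has no uncountable biorthogonal system.*

*Both equivalences remain true if the structures are restricted to any one of the three classes of antisymmetric, solid, or Lipschitz structures.*

The counterexamples share a common frame. Let $\varphi\in Z^*$ satisfy $\varphi(\xi)=1$, put $H:=\ker\varphi$, and write $(h,t)$ for $h+t\xi$ with $h\in H$. A *flag* in $H$, indexed by a linearly ordered set $I$, consists of closed subspaces $V_i\subset H$ and vectors $e_i\in H$ such that
$$\operatorname{dist}(e_i,V_i)=1,\qquad\|e_i\|\le2,\qquad W_i:=V_i+\mathbb Re_i\subset V_j\quad(i<j).$$
Put $P_i:=V_i+\mathbb R_+e_i$. This is a closed convex cone.

**Proposition 4.2** (structures generated by a flag)**.** *For every flag, each of the three classes in Theorem 4.1 contains a post-less structure $K$ such that $\varphi\ge0$ on all its cones and $K[e_i]\cap H=P_i$. Consequently,*
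$$e_i\prec e_j\quad(i<j),\qquad e_i-e_j\notin K[e_j]\quad(i\ne j).\tag{4.1}$$

*Proof.* For $i<j$ we have $e_j-e_i\in P_j\setminus(-P_j)$ and $e_j-e_i\notin W_i$. Hence (4.1) follows from the first assertion.

*An antisymmetric structure.* Put $K[(h,t)]:=P_i\times\mathbb R_+$ if $h=e_i$, and $K[(h,t)]:=\mathbb R_+\xi$ otherwise. Let $v=(h',t')\preceq z=(h,t)$. If $h'=h$, then $K[v]=K[z]$ and $t'\le t$. Otherwise $h=e_j$ for some $j$, and $h'\in W_j\setminus\{e_j\}$. Thus $h'\neq e_i$ for all $i\ge j$, and $K[v]\subsetneq K[z]$. This proves both monotonicity and antisymmetry.

*A solid structure.* Put $Q(z):=H$ if $\varphi(z)>0$, put $Q(e_i):=P_i$, and put $Q(z):=\{0\}$ at all other points. Define
$$K[z]:=\{(y,s)\mid s\ge\operatorname{dist}(y,Q(z))\}.$$
All these cones contain $\{(y,s)\mid s\ge\|y\|\}$, so $K$ is solid. Let $v\preceq z$. The inclusion $Q(v)\subset Q(z)$ is clear if $\varphi(z)>0$ or $Q(v)=\{0\}$. In the remaining case $v=e_i$ for some $i$, $\varphi(z)=0$, and $z-e_i\in Q(z)$. Then $z=e_j$ for some $j\ge i$, and the inclusion holds again.

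*A Lipschitz structure.* We may use the equivalent norm $\|y\|+|s|$. For $y\in P_i$ let $f_i(y)\in[0,\|y\|]$ be the coefficient of $e_i$. For $\lambda,\nu\in[0,1]$ define the closed convex cones
$$C_i(\lambda,\nu):=\big\{(y,s)\in P_i\times\mathbb R_+\ \big|\ (1-\lambda)\|y\|\le\lambda s,\ \ (1-\nu)f_i(y)\le\nu s\big\}.$$
They increase with $\lambda$ and $\nu$, from $C_i(0,0)=\mathbb R_+\xi$ to $C_i(1,1)=P_i\times\mathbb R_+$. Furthermore,
$$C_j(\lambda,\nu)\subset C_i(\lambda,0)\subset V_i\times\mathbb R_+\quad(j<i).\tag{4.2}$$

Put $a_i(h):=\operatorname{dist}(h,-P_i)$ and $b_i(h):=\operatorname{dist}(h,W_i)$. Then $b_j\le a_j\le b_i$ for $i<j$. Define the $3$-Lipschitz functions
$$\lambda_i:=\big(\min\{1-3b_i,\ 3a_i-1\}\big)^+,\qquad\nu_i:=\big(\min\{1-3b_i,\ 3a_i-2\}\big)^+.$$
Call $i$ *active* at $h$ if $\lambda_i(h)>0$, that is, if $b_i(h)<1/3<a_i(h)$. At most one index is active at each point. Put
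$$K[(h,t)]:=C_i(\lambda_i(h),\nu_i(h))$$
if $i$ is active at $h$, and $K[(h,t)]:=\mathbb R_+\xi$ if no index is. Then $K[e_i]=C_i(1,1)$.

To check monotonicity, let $v=(h',t')\preceq z=(h,t)$. If no index is active at $h$, then $h'=h$. If none is active at $h'$, then $K[v]=\mathbb R_+\xi$. So let $i$ be active at $h$ and $j$ at $h'$. Since $h-h'\in P_i$, we have
$$b_i(h')=b_i(h)<1/3,\qquad a_i(h')\le a_i(h).$$
Thus $j\le i$. If $j=i$, neither parameter increases, and $K[v]\subset K[z]$.

If $j<i$, then $a_i(h')\le b_j(h')<1/3<a_i(h)$, so $h-h'\notin V_i$. By (4.2) this forces $\nu_i(h)>0$, whence
$$\lambda_i(h)=1-3b_i(h)\ge1-3b_j(h')\ge\lambda_j(h').$$
Now (4.2) gives $K[v]\subset K[z]$.

To check the Lipschitz property, let $(y,s)\in C_i(\lambda,\nu)$ have norm one, and let $|\lambda-\lambda'|,|\nu-\nu'|\le\varepsilon$. Put
$$\theta:=\big((1-\nu')f_i(y)-\nu's\big)^+\le\min\{\varepsilon,f_i(y)\}.$$
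The point $(y',s'):=(y-\theta e_i,s+\theta)$ lies in $P_i\times\mathbb R_+$ and satisfies the second inequality defining $C_i(\lambda',\nu')$. Next put
$$\eta:=\big((1-\lambda')\|y'\|-\lambda's'\big)^+\le\min\{3\varepsilon,\|y'\|\}.$$
Shortening $y'$ radially by $\eta$ and adding $\eta$ to $s'$ gives a point of $C_i(\lambda',\nu')$. The total displacement is at most $3\theta+2\eta\le9\varepsilon$. Since $C_i(\lambda_i(h'),\nu_i(h'))\subset K[(h',t')]$ for every $i$, the structure is Lipschitz with $\ell=27$. $\square$

*Proof of Theorem 4.1.* We use Theorem 3.1 and Remark 3.2.

(i) Along an ascending long chain the closed level sets $z_\alpha-K[z_\alpha]$ increase strictly. By (O4), this is impossible if $Z$ is separable.

If $Z$ is nonseparable, then so is every closed hyperplane $H$. We can therefore choose recursively a flag in $H$ indexed by $\omega_1$, with $V_\alpha:=\overline{\operatorname{span}}\{e_\beta\mid\beta<\alpha\}$. Proposition 4.2 gives the required ascending long chains.

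(ii) Suppose that $Z$ has an uncountable biorthogonal system. Select from it one pair $(\xi,\varphi)$ and further pairs $(u_\alpha,g_\alpha)$, $\alpha<\omega_1$. Put $V_\alpha:=\overline{\operatorname{span}}\{u_\beta\mid\beta>\alpha\}$, and choose $e_\alpha\in\mathbb Ru_\alpha+V_\alpha$ with $\operatorname{dist}(e_\alpha,V_\alpha)=1$ and $\|e_\alpha\|\le2$. This is a flag in $\ker\varphi$ indexed by $\omega_1$ with the reversed order. Proposition 4.2 gives descending long chains.

Conversely, let $(z_\alpha)$ be a descending long chain of a post-less structure. Given $\alpha$, separation provides $g\in Z^*$ that is nonnegative on $K[z_{\alpha+1}]$ and satisfies $g(z_{\alpha+1}-z_\alpha)<0$. The numbers $g(z_\beta)$, $\beta>\alpha$, are nonincreasing, hence eventually constant. So $g$ vanishes on some $E_\beta$ but not on $E_\alpha$. Thus the subspaces (3.1) never stabilize.

We claim that for every separable subspace $Y$ and every $\alpha$ there is $\beta$ with
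$$E_\alpha\not\subset\operatorname{cl}(Y+E_\beta).\tag{4.3}$$
By (O4), choose $\delta\ge\alpha$ from which the functions $\operatorname{dist}(\cdot,E_\beta)$ coincide on $Y$. Choose $\beta>\delta$ and $u\in E_\delta\setminus E_\beta$. Suppose that $y_n+w_n\to u$ with $y_n\in Y$ and $w_n\in E_\beta$. Then
$$\operatorname{dist}(y_n,E_\beta)=\operatorname{dist}(y_n,E_\delta)\to0.$$
Hence $u\in E_\beta$, a contradiction. This proves (4.3).

Now construct pairs $(u_\delta,g_\delta)$ recursively, each $g_\delta$ vanishing on one of the spaces (3.1). At stage $\delta$, let $Y$ be the span of the earlier vectors, and choose $\alpha$ such that all earlier functionals vanish on $E_\alpha$. By (4.3), there are $\beta$, $u_\delta\in E_\alpha$, and $g_\delta\in Z^*$ such that $g_\delta(u_\delta)=1$ and $g_\delta$ vanishes on $Y+E_\beta$. The resulting system is biorthogonal and uncountable. $\square$

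Hypothesis (H4′) of [2, Theorem 4.5] is (A3) for a pre-less structure with the additional requirement $\bar z\in\operatorname{Min}(F(\bar x);K[\bar z])$, that is,
$$F(\bar x)\cap(\bar z-K[\bar z])=\{\bar z\}.\tag{4.4}$$
That theorem asserts the existence of a pair $(\bar x,\bar z)\sqsubseteq(x_0,z_0)$ that satisfies (4.4) and has no other pair below it.

**Corollary 4.3** (the pre-less principle under (H4′))**.** *This assertion holds for all pre-less structures on a Banach space $Z$, and all data satisfying* (A1), (A2) *and* (H4′), *if and only if $Z$ is separable.*

*Proof.* Let $Z$ be separable, and let $(\bar x,z')$ be given by the Ekeland property. Applying (H4′) to a constant sequence gives $\bar z\preceq z'$ satisfying (4.4). If $(x,z)\sqsubseteq(\bar x,\bar z)$, then $x=\bar x$ and $\bar z\preceq z'\preceq z\preceq\bar z$. Hence $K[z]=K[\bar z]$, and (4.4) yields $z=\bar z$.

If $Z$ is nonseparable, take the reflected structure from the proof of Theorem 4.1(i) and $F(x):=\{-e_\alpha\mid\alpha<\omega_1\}$. By (4.1), every point of this set satisfies (4.4), so (H4′) holds. Yet no point is minimal for the pre-less relation. $\square$

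This counterexample does not apply if the minimality in (H4′) is instead taken with respect to the pre-less relation, as in the general definition of level-decreasing-closedness in [2, Section 4].

**Corollary 4.4** (dependence on set theory)**.** *The classes of Banach spaces in Theorem 4.1(i) and (ii) coincide under Martin's Maximum and differ under the Continuum Hypothesis.*

*Proof.* A separable space has no uncountable biorthogonal system. Under Martin's Maximum every nonseparable Banach space has one, by Todorcevic [12]. Under the Continuum Hypothesis, Kunen constructed a nonseparable Banach space that has none; see [9, Section 7]. $\square$

## 5. Regular structures and the critical Hölder exponent

We use the case of length $\omega_1$ of a condition studied by Talponen [11].

**(I)** Every decreasing $\omega_1$-sequence of nonempty closed affine subspaces of $Z$ has nonempty intersection.

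Reflexive spaces satisfy (I): the distances from the origin to the subspaces are bounded by (O1), and weak compactness applies. More generally, (I) follows from Corson's property (C), and so holds in all weakly compactly generated spaces; see [11, Section 2].

**Lemma 5.1** (tails of monotone families)**.** *Let $Z$ satisfy* (I), *let $C$ be a closed convex cone, and let $z_\alpha-z_\beta\in C$ for $\alpha<\beta$. Then $E_\delta\subset C$ for some $\delta$.*

*Proof.* Choose $b\in\bigcap_\alpha(z_\alpha+E_\alpha)$ and put $E:=\bigcap_\alpha E_\alpha$. If $g\in Z^*$ is nonnegative on $C$, then $g(z_\alpha)$ is nonincreasing and eventually constant. Hence $g$ vanishes on some $E_\alpha$, and the constant is $g(b)$. By separation, $E\subset C$ and $z_\alpha-b\in C$ for all $\alpha$.

Every $g\in Z^*$ vanishing on $E$ vanishes on some $E_\alpha$, since otherwise the sets $E_\alpha\cap g^{-1}(1)$ would violate (I). For that $\alpha$ we have $g(b)=g(z_\alpha)$. By separation again,
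$$b\in\operatorname{cl}\big(\operatorname{conv}\{z_\alpha\mid\alpha<\omega_1\}+E\big).$$
An approximating sequence involves only indices below some $\delta<\omega_1$, so $b-z_\delta\in C$. Therefore $z_\beta-z_\delta\in C\cap(-C)$ for all $\beta\ge\delta$. $\square$

In particular, the failures in Theorem 4.1 that occur in reflexive spaces are due entirely to the variation of the cones. The amount of variation that can be allowed depends on the size of upper bounds with respect to $\Theta_K$.

**Definition 5.2** ($p$-directed cones)**.** Let $1<p\le\infty$, with $1/\infty:=0$. A convex cone $C$ is *$p$-directed* if there are $N>0$ and points $\sigma(D)\in C$, indexed by the nonempty finite sets $D\subset Z$, such that
$$\sigma(D)-D\subset C,\qquad\sigma(D')-\sigma(D)\in C\quad(D\subset D'),$$
$$\|\sigma(D)\|\le N|D|^{1/p}\max_{y\in D}\|y\|.$$

This is modeled on upper $p$-estimates in Banach lattices [8, Section 1.f]. A convex cone containing the positive cone of $L_p(\mu)$ or $\ell_p(\Gamma)$ is $p$-directed, with $\sigma(D)=\bigvee_{y\in D}|y|$. A convex cone containing the closed ball of radius $r$ about $\xi$ is $\infty$-directed, with $\sigma(D)=r^{-1}\max_{y\in D}\|y\|\,\xi$.

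The next estimate is the key to the positive results. We move in $n$ small steps and compensate all $n$ errors by one common upper bound instead of their sum.

**Lemma 5.3** (compensation of errors)**.** *Let $K$ be a $\rho$-continuous post-less structure, and let $\Theta_K$ be $p$-directed. Suppose that $u_0,\dots,u_n$ lie within distance $R>0$ of $b$ and that*
$$b-u_j\in K[u_{j-1}],\qquad j=1,\dots,n.\tag{5.1}$$
*Then $u_n\preceq b+a$ for some $a$ with*
$$\|a\|\le2\ell NR\,n^{1/p}\rho(NR/n).$$

*Proof.* Put $c:=\sigma(\{u_0-b\})$, so that $\|c\|\le NR$. We choose $y_1,\dots,y_n$ of norm at most $2\ell R\rho(NR/n)$ such that, with $s_0:=0$ and $s_j:=\sigma(\{y_1,\dots,y_j\})$,
$$u_j\preceq b_j:=b+(1-j/n)c+s_j.$$
This holds for $j=0$, because $b+c-u_0\in\Theta_K$.

Suppose it holds for $j-1$. By (5.1) and monotonicity, $b-u_j\in K[b_{j-1}]$. Put $b':=b_{j-1}-c/n$. By $\rho$-continuity there is $y_j$ of the required size with $b-u_j+y_j\in K[b']$. Since $b_j-b'=s_j-s_{j-1}\in\Theta_K$, we have $K[b']\subset K[b_j]$. Hence
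$$b_j-u_j=(b-u_j+y_j)+(1-j/n)c+(s_j-y_j)\in K[b_j].$$
This completes the induction, and we take $a:=s_n$. $\square$

**Theorem 5.4** (variational principle for continuous structures)**.** *Let $Z$ satisfy* (I), *and let $K$ be a $\rho$-continuous structure of either type such that $\Theta_K$ is $p$-directed. If*
$$\liminf_{r\downarrow0}\frac{\rho(r)}{r^{1/p}}=0,\tag{5.2}$$
*then $K$ has the Ekeland property.*

*Proof.* By Remark 3.2 and (O2), it suffices to exclude bounded long chains of both kinds for a post-less structure.

Choose $r_m\downarrow0$ realizing (5.2). For fixed $R$, the bound in Lemma 5.3 tends to zero along $n=\lceil NR/r_m\rceil$. Since $\preceq$ is closed, we obtain the following rule.

$(*)$ *If for every $n$ there are $u_0,\dots,u_n$ in a fixed bounded set that satisfy (5.1) and $u\preceq u_n$, then $u\preceq b$.*

Taking $u=u_0=\dots=u_n=z$ and $b=z+k$, we get
$$k\in K[z]\Longrightarrow z\preceq z+k.\tag{5.3}$$

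Let $(z_\alpha)$ be a bounded descending long chain, and choose $b\in\bigcap_\alpha(z_\alpha+E_\alpha)$. For each $\alpha$, apply Lemma 5.1 to the cone $K[z_\alpha]$ and the tail starting at $\alpha$. This gives $\alpha'>\alpha$ with $E_{\alpha'}\subset K[z_\alpha]$, and so
$$\pm(b-z_{\alpha'})\in K[z_\alpha].$$
Put $\alpha_0:=0$, $\alpha_{j+1}:=\alpha_j'$, and $\delta:=\sup_j\alpha_j$. Rule $(*)$ with $u_j=z_{\alpha_j}$ gives $z_\delta\preceq b$. Consequently $z_{\delta'}-b\in K[z_\delta]\subset K[b]$, and (5.3) gives $b\preceq z_{\delta'}$. Thus $z_\delta\preceq z_{\delta'}$, a contradiction.

Now let $(z_\alpha)$ be a bounded ascending long chain. By (O3), $C:=\bigcup_\alpha K[z_\alpha]$ is a closed convex cone. Lemma 5.1, applied to $-C$, gives $E_\delta\subset C$ for some $\delta$. Put $b:=z_\delta$. For each $\beta\ge\delta$ there is $\beta'\ge\delta$ with $b-z_\beta\in K[z_{\beta'}]$. Working backwards from $u_n=z_{\delta+1}$, we find members of the chain satisfying (5.1) for every $n$. Rule $(*)$ gives $z_{\delta+1}\preceq z_\delta$, again a contradiction. $\square$

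**Theorem 5.5** (two properties out of three)**.** *Let $Z$ satisfy* (I). *A structure of either type has the Ekeland property if it has at least two of the properties antisymmetric, solid, and Lipschitz. If $Z$ is reflexive and nonseparable, no single one of them suffices, for either type.*

*Proof.* A solid Lipschitz structure is covered by Theorem 5.4 with $p=\infty$. Let $K$ be an antisymmetric post-less structure that is solid or Lipschitz. We show that its cones are pointed. Suppose that $\pm k\in K[z]$.

If $K$ is solid, choose $t>0$ with $t\xi+k\in\Theta_K$. The points $z+t\xi$ and $z+t\xi+k$ both lie above $z$, so their cones contain $\pm k$. They are therefore equivalent, and $k=0$.

If $K$ is Lipschitz, rescale $k$ so that $\ell\|k\|<1$. For $k'\in K[z+k]$ we have $z+k-k'\preceq z+k$. Hence
$$\operatorname{dist}(k,K[z+k])\le\operatorname{dist}(k,K[z+k-k'])\le\ell\|k\|\,\|k-k'\|.$$
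Taking the infimum over $k'$ gives $k\in K[z+k]$. Thus $z\preceq z+k\preceq z$, and $k=0$.

A descending long chain is monotone for the pointed closed cone $K[z_0]$. An ascending one is monotone for the pointed closed cone $\bigcup_\alpha K[z_\alpha]$. In either case Lemma 5.1 gives $E_\delta=\{0\}$, which is impossible.

The last assertion follows from Theorem 4.1. Indeed, if $Z$ is reflexive and nonseparable, then $Z^*$ has a strictly increasing $\omega_1$-sequence of closed subspaces. Their annihilators in $Z$ decrease strictly, and the argument based on (4.3) produces an uncountable biorthogonal system. $\square$

Some assumption on $Z$ is needed here. The usual cone of $C[0,\omega_1]$ defines a constant structure with all three properties, and $(-\mathbf 1_{[0,\alpha]})$ is a descending long chain.

We finally show that (5.2) cannot be weakened.

**Theorem 5.6** (critical modulus of continuity)**.** *Let $1<p<\infty$, let $\Gamma$ be uncountable, and let $\rho$ be a modulus. For each of the two types, the following are equivalent:*

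(a) *Every $\rho$-continuous structure of that type on $\ell_p(\Gamma)$ whose cones contain the positive cone has the Ekeland property.*

(b) $\liminf_{r\downarrow0}\rho(r)/r^{1/p}=0$.

*Proof.* Theorem 5.4 shows that (b) implies (a). If (b) fails, then $\rho(r)\ge c\min\{r,1\}^{1/p}$ for some $c>0$ and all $r>0$. So it suffices to give counterexamples with the modulus $\min\{r,1\}^{1/p}$.

Let $I$ be $\omega_1$ with either its usual or its reversed order. Select two disjoint families of coordinates in $\Gamma$, both indexed by $I$, and write $x_i(z)$ and $y_i(z)$ for their values at $z$.

A *witness* for $(i,z)$ is a pair $(s,\mu)$, where $s>0$ and $\mu=(\mu_j)_{j>i}$ is nonnegative, such that
$$s^p+\|\mu\|_p^p\le1,\qquad s_j\,x_j(z)^++y_j(z)\le\mu_j\quad(j>i).\tag{5.4}$$
Here
$$s_j:=\Big(s^p+\sum_{i<l\le j}\mu_l^p\Big)^{1/p}.$$
Let $w_i(z)\in[0,1]$ be the supremum of $s$ over all witnesses, with $w_i(z):=0$ if there are none. Define $K[z]$ as the set of all $k\in\ell_p(\Gamma)$ whose unselected coordinates are nonnegative and which satisfy
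$$y_i(k)\ge0,\qquad w_i(z)x_i(k)+y_i(k)\ge0\qquad(i\in I).$$
This is a closed convex cone containing the positive cone, and it shrinks when the weights $w_i(z)$ increase. Take for $\xi$ the unit vector of one of the $y$-coordinates, and for $\varphi$ the corresponding functional.

*Monotonicity.* Let $z-v\in K[z]$. Then
$$t\,x_j(v)+y_j(v)\le t\,x_j(z)+y_j(z)\qquad\text{for }0\le t\le w_j(z).\tag{5.5}$$
Let $(s,\mu)$ be a witness for $(i,z)$. For $j>i$, the pair $(s_j,(\mu_l)_{l>j})$ is a witness for $(j,z)$, so $s_j\le w_j(z)$. Applying (5.5) with $t=0$ and $t=s_j$ shows that $(s,\mu)$ is also a witness for $(i,v)$. Hence $w_i(v)\ge w_i(z)$ for all $i$, and $K[v]\subset K[z]$. Thus $K$ is a post-less structure.

*Continuity.* Let $r:=\|z-z'\|\le1$, and let $(s,\mu)$ be a witness for $(i,z)$. Put
$$\mu_j':=\mu_j+|x_j(z-z')|+|y_j(z-z')|,\qquad\Delta:=\|\mu'\|_p^p-\|\mu\|_p^p.$$
Then $0\le\Delta\le(1+2r)^p-1\le3^pr$. If $s^p>\Delta$, put $s':=(s^p-\Delta)^{1/p}$. The pair $(s',\mu')$ satisfies the first condition in (5.4), and
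$$(s_j')^p=s_j^p-\sum_{l>j}\big((\mu_l')^p-\mu_l^p\big)\le s_j^p\le1.$$
Therefore
$$s_j'\,x_j(z')^++y_j(z')\le s_j\,x_j(z)^++y_j(z)+\mu_j'-\mu_j\le\mu_j'.$$
So $(s',\mu')$ is a witness for $(i,z')$. It follows in all cases that $w_i(z')^p\ge w_i(z)^p-3^pr$. By symmetry, and since the weights lie in $[0,1]$, we get for all $z,z'$
$$|w_i(z)-w_i(z')|\le3\min\{\|z-z'\|,1\}^{1/p}.$$
Given $k\in K[z]$, adding $|w_i(z)-w_i(z')|\,|x_i(k)|$ to each coordinate $y_i(k)$ produces an element of $K[z']$. This proves the required continuity.

*The chain.* Let $e_j$ be the unit vector with $x_j(e_j)=1$. For $i\ge j$, the pair $(1,0)$ is a witness for $(i,e_j)$, so $w_i(e_j)=1$. For $i<j$, a witness would satisfy both $s_j\le\mu_j$ and $s_j^p\ge s^p+\mu_j^p$. This is impossible, so $w_i(e_j)=0$. Consequently,
$$e_j-e_i\in K[e_j],\qquad e_i-e_j\notin K[e_i]\qquad(i<j),$$
which means that $e_i\prec e_j$.

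The two choices of $I$ give an ascending and a descending long chain. By Theorem 3.1(ii) and Remark 3.2, assertion (a) fails for both types. $\square$

## 6. Concluding remarks

In separable Banach spaces, both principles of [2] hold for cone-valued structures without any assumption on the existence of minimal outcomes, provided that minimality is understood as in (2.2). In nonseparable spaces the answer depends on which outcome supplies the ordering cone and on how fast that cone varies.

We have not treated nonconic structures or nonnormable image spaces. Two further questions remain open. First, can Lipschitz continuity be replaced by uniform continuity in the antisymmetric case of Theorem 5.5? In the solid case it can, by Theorem 5.4. Second, is $1/p$ also the critical exponent in a nonseparable space $L_p(\mu)$ with $\mu$ finite? Theorem 5.4 applies there, but the construction in Theorem 5.6 uses uncountably many disjoint vectors.
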